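# Exact Relaxations of Nearly Linear Order for Parametric Robust Convex Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study robust convex polynomial programs in $n$ variables whose data have fixed degree $d$ and need not be SOS-convex. We first prove that every nonnegative convex polynomial of degree at most $d$ becomes a sum of squares after multiplication by a nonzero sum of squares of degree $O_d(n\log n)$. Consequently, the nonnegativity constraint in the stable exactness theorem of Chuong and Vicente-Pérez can be replaced by a sum-of-squares identity of this degree. For spectrahedral uncertainty sets, we then remove the constraint qualification. For each level $t$, an explicit semidefinite system of order $O_d(n\log n)$ is feasible exactly when some robust feasible point has objective value at most $t$. Finally, we show that both relaxations need order $\Omega(n)$ for some convex quartics, so the bounds are optimal up to the logarithmic factor.

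**Keywords** Robust optimization · convex polynomial · stable exact relaxation · Hilbert's 17th problem · degree bound

**Mathematics Subject Classification** 90C22 · 90C25 · 90C46 · 14P10

## 1 Introduction

When the data of a problem are uncertain, robust optimization asks for decisions that are feasible for all admissible data [1]. We consider

$$\inf\{f(x)\mid x\in F\},\qquad F:=\{x\in\mathbb R^n\mid g_j(x,v)\le0\ \ \forall v\in\mathcal V_j,\ j=1,\dots,m\},\tag{$P_f$}$$

where $g_j(x,v):=g_j^0(x)+\sum_{i=1}^{q_j}v^ig_j^i(x)$. The objective $f$, regarded as a parameter, and all $g_j(\cdot,v)$ with $v\in\mathcal V_j$ are convex polynomials.

Suppose that the $\mathcal V_j$ are nonempty, convex and compact, and that $F\neq\emptyset$. Chuong and Vicente-Pérez [6, Theorem 2.1] proved that the characteristic cone

$$\widetilde C:=\operatorname{cone}\Big(\{(0_n,1)\}\cup\bigcup_{j,\ v\in\mathcal V_j}\operatorname{epi}g_j^*(\cdot,v)\Big)$$

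is closed if and only if every convex polynomial $f$ that is bounded below on $F$ satisfies

$$\inf_Ff=\max\Big\{t\ \Big|\ f+\sum_{j,i}w_j^ig_j^i-t\in\mathcal P,\ \ w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)\Big\}.\tag{1}$$

Here $\mathcal P$ is the cone of nonnegative polynomials. Closedness already follows from (1) for affine $f$ [6, Remark 2.1]. To replace $\mathcal P$ by sums of squares, they assume that the data are SOS-convex, as do [11, 12]. Some assumption is needed, since convex forms need not be sums of squares [3, 21].

Without SOS-convexity, finite convergence of moment relaxations is known under additional hypotheses [7, 8, 14], but the order at which it occurs depends on the data. Alternatively, nonnegativity can be certified with a denominator, as in Hilbert's 17th problem. The general degree bound of [16] is a tower of five exponentials. Reznick's bound [19] concerns positive definite forms and depends on the ratio of their extreme values on the sphere. A linear lower bound for nonconvex quartics was obtained in [4].

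For data of degree at most $d$, we make the following contributions.

(i) Every nonnegative convex polynomial has a sum-of-squares denominator of degree $O_d(n\log n)$, whatever its coefficients (Theorem 2.1).

(ii) The equivalence of [6] remains true when $\mathcal P$ is replaced by these certificates (Theorem 3.1).

(iii) For spectrahedral uncertainty sets, a semidefinite system of order $O_d(n\log n)$ decides each level of $(P_f)$ exactly. This needs no constraint qualification, SOS-convexity or boundedness of $F$ (Theorem 3.2).

(iv) Order $\Omega(n)$ is necessary in (i)–(iii), already for convex quartics (Theorem 3.3).

The main new tool is Proposition 2.1. It describes all sublevel sets of a convex polynomial by only $d/2$ quadratic forms, with Gaussian estimates whose constants do not depend on $n$. It is related in spirit to John's ellipsoid and Maurey's extension theorem [18]. A different structure theorem, with a single quadratic minorant, appears in [24]. We also use the polynomial kernel method of [9, 19] and a weighted, uniform version of Scheiderer's theorem on odd powers [22].

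Section 2 proves the degree bound. Section 3 gives the relaxations and the lower bound.

## 2 Denominators of Nearly Linear Degree for Convex Polynomials

We begin with notation and standard tools. Throughout, $n\ge2$, $d\ge4$ is even, $\mathcal K:=\{2,4,\dots,d\}$ and $L:=2\cdot d!$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, and $a\approx b$ if $a\lesssim b\lesssim a$. Degrees and numbers of variables are called *bounded* if they are $\lesssim1$.

The Euclidean norm is $|\cdot|$, we put $Q[x]:=x^\top Qx$, and $\gamma$ is a standard Gaussian vector of the appropriate dimension. Recall that $UU^\top\preceq GG^\top$ implies $U=GC$ for a contraction $C$. The homogeneous part of degree $l$ of a polynomial $p$ is $p_l$. The cone of sums of squares is $\Sigma^2$, and $\Sigma^2_{2r}$ is its closed subcone of degree at most $2r$. A *denominator* of $p$ is a nonzero $\sigma\in\Sigma^2$ with $\sigma p\in\Sigma^2$.

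We use the following known results.

(A) If $g_1\ge0,\dots,g_s\ge0$ have no real solution, then $-1$ is a sum of products of some of the $g_i$ with sums of squares. The degrees of all terms are bounded in terms of $s$, the degrees of the $g_i$ and the number of variables [16, Theorem 1.4.2].

(B) Let $T$ be an archimedean preordering of a real algebra $A$. If $\varphi(a)>0$ for all homomorphisms $\varphi:A\to\mathbb R$ with $\varphi(T)\subset\mathbb R_+$, then $a\in T$ [17, Theorem 5.4.4].

(C) A polynomial of odd degree $m$ that is nonnegative on $[-1,1]$ equals $(1+t)\sigma_++(1-t)\sigma_-$ with $\sigma_\pm\in\Sigma^2_{m-1}$ [25].

(D) A functional on univariate polynomials that is positive on $\Sigma^2_{2J+2}\setminus\{0\}$ has a quadrature formula with $J+1$ distinct real nodes and positive weights, exact up to degree $2J+1$ [25].

(E) Every seminorm satisfies $\mathbb E\|\gamma\|^j\le C_j(\mathbb E\|\gamma\|)^j$ [15, Corollary 3.2].

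By *interpolation* we mean that the coefficients of a polynomial of bounded degree in boundedly many variables are controlled by its values on a fixed box or a sufficiently large fixed grid. For instance, let $b(t)=\sum_{|l|\le d}b_lt^l$ have only even exponents, and let $\Delta\ge d$. Interpolating at the outermost nodes on either side gives

$$|b_l|\lesssim4^{-\Delta}\max_{h\in\mathbb Z,\ |h|\le\Delta}|b(2^h)|\qquad(l\ne0).\tag{2}$$

**Norms attached to a convex polynomial.** Until Theorem 2.1, $p$ is a convex polynomial of degree at most $d$ that is *normalized*: $p(0)=0$ and $p(x)\ge c_p(|x|^2+|x|^d)$ for some $c_p>0$. No implied constant depends on $c_p$. Since $t\mapsto p(tx)$ increases on $[0,1]$, interpolation gives the estimate (cf. [5])

$$p(x)\approx\sum_{l=2}^d|p_l(x)|.\tag{3}$$

For a matrix $U$ with $n$ rows, put

$$P(U):=\mathbb E\,p(U\gamma)=\Phi(UU^\top),\qquad\Phi=\sum_{l\in\mathcal K}\Phi_l,$$

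where $\Phi_l$ is a form of degree $l/2$. By Jensen's inequality, $\Phi$ is nondecreasing on the positive semidefinite cone. Moreover, $P$ is an even convex polynomial, and (3) also holds for $P$.

For $\delta>0$, let $\|\cdot\|_\delta$ be the norm with unit ball $\{P\le\delta\}$. It is a nondecreasing function of $UU^\top$. We apply it to vectors as one-column matrices. By (3),

$$P(x)\approx p(x),\qquad\min(a^2,a^d)\lesssim P(U)/\delta\lesssim\max(a^2,a^d)\quad\text{for }a=\|U\|_\delta.\tag{4}$$

Polarization expresses the multilinear form of $\Phi_l$ through values at sums of at most $l/2$ of its arguments. Hence (3) and (4) give

$$|\Phi_l(U_1U_1^\top,\dots,U_{l/2}U_{l/2}^\top)|\lesssim\delta\prod_i\|U_i\|_\delta^2.\tag{5}$$

Expanding $\Phi(\sum_iU_iU_i^\top)$, we obtain, for any number of blocks,

$$\|[U_1,\dots,U_s]\|_\delta^2\lesssim\sum_i\|U_i\|_\delta^2.\tag{6}$$

The next lemma controls sums whose terms live at different scales. It exploits the fact that $\Phi_k$ is unchanged when $p(x)$ is replaced by $t^{-k}p(tx)$.

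**Lemma 2.1** *Let $k\in\mathcal K$, $\rho\in\{2,1/2\}$ and $|U|_i:=\|\rho^iU\|_{\rho^{ki}}$. For integers $i\le0$, let $X_i=\sum_{j\le i}G_jC_j$, with finitely many nonzero terms. Suppose that*

$$\sum_jC_j^\top C_j\preceq I,\qquad\sum_j|G_j|_j^2\le\varepsilon^2,\qquad|X_i|_i\le1\ \ \forall i\le0.$$

*For each $\eta>0$ there are $\Delta$ and $\varepsilon_0>0$, depending only on $d$ and $\eta$, such that $\varepsilon\le\varepsilon_0$ implies $|X_i|_i\le\eta$ for all $i\le-\Delta$.*

*Proof* Assume $\varepsilon\le1$ and write $\varepsilon_j:=|G_j|_j$. By (4), $|U|_{i-1}\approx|U|_i$. Put

$$K_i:=I+\sum_{j\le i}C_j^\top C_j,\qquad S_i:=X_iK_i^{-1}X_i^\top,$$

so that $\frac12X_iX_i^\top\preceq S_i\preceq X_iX_i^\top$. We have $X_i=[X_{i-1}K_{i-1}^{-1/2},G_i]M$, where $M$ stacks $K_{i-1}^{1/2}$ above $C_i$. Since $M^\top M=K_i$, the matrix $MK_i^{-1}M^\top$ is an orthogonal projection. Thus

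$$R_i:=S_{i-1}+G_iG_i^\top-S_i\succeq0.$$

Set $e_i:=2^{-|i|/2}+\max_j2^{-|i-j|/2}\varepsilon_j$. We claim that

$$-\langle\nabla\Phi_k(S_i+sR_i),R_i\rangle\lesssim e_i^2\qquad(0\le s\le1).\tag{7}$$

Fix $i$ and $s$. Both $S_i+sR_i$ and $R_i$ are dominated by $X_{i-1}X_{i-1}^\top+G_iG_i^\top$. They therefore equal $VV^\top$ and $V'V'^\top$, where

$$Z_i:=(V,V')=\big([X_{i-1},G_i]A,\ [X_{i-1},G_i]A'\big)$$

for contractions $A,A'$. For $j\ne i$, put $Z_j:=([X_j,0]A,[X_j,0]A')$. Measuring pairs by the sum of the two norms, we have

$$|Z_j|_j\lesssim1,\qquad|Z_j-Z_{j-1}|_j\lesssim\varepsilon_j+\varepsilon_{j-1}.$$

For any pair $Z=(V,V')$, define

$$b_Z(t):=t^{2-k}\langle\nabla\Phi(t^2VV^\top),V'V'^\top\rangle=\sum_{l\in\mathcal K}t^{l-k}\langle\nabla\Phi_l(VV^\top),V'V'^\top\rangle.$$

This is nonnegative because $\Phi$ is monotone. The inner product in (7) is the constant coefficient of $b_{Z_i}$.

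By (5), $b_Z(\rho^j)\lesssim1$ when $|Z|_j\lesssim1$. On any line in the space of pairs, $b_Z(\rho^j)^{1/2}$ is the modulus of a complex polynomial of bounded degree. By interpolation, it is therefore Lipschitz on each $|\cdot|_j$-ball about the origin, with a constant depending only on $d$ and the radius.

Put $\beta_j:=b_{Z_j}(\rho^j)^{1/2}\lesssim1$, and fix a large integer $\Delta_1\ge d$ depending only on $d$. Then, for some $C_1=C_1(d,\Delta_1)$,

$$|b_{Z_h}(\rho^j)^{1/2}-\beta_j|\le C_1e_i2^{|h-i|/2}\qquad(h,j\le0,\ |j-h|\le\Delta_1).\tag{8}$$

Let $h$ maximize $2^{-|j-i|/2}\beta_j$ over $j\le0$, and call the maximum $\mu$. Take a large constant $C_2\ge10C_1$.

If $\mu\le C_2e_i$, then (8) gives $b_{Z_i}(\rho^j)\lesssim e_i^2$ for $i-d\le j\le i$. Interpolation proves (7).

If $\mu>C_2e_i$, then $\beta_h>C_2e_i2^{|h-i|/2}\ge C_22^{-|h|/2}$. Since $\beta_h\lesssim1$, this forces $h\le-\Delta_1$ when $C_2$ is large. Also, the error in (8) is at most $\beta_h/10$. By maximality, $b(t):=b_{Z_h}(\rho^ht)$ satisfies

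$$b(1)=\beta_h^2,\qquad b(\rho^j)\le4\cdot2^{\Delta_1}\beta_h^2\quad(|j|\le\Delta_1).$$

By (2), its nonconstant coefficients are $O(2^{-\Delta_1}\beta_h^2)$, with a constant independent of $\Delta_1$. For large $\Delta_1$, its constant coefficient is therefore positive, and $b(\rho^{\pm1})^{1/2}\ge0.9\beta_h$. Hence

$$\beta_{h\pm1}\ge0.8\beta_h>2^{-1/2}\beta_h.$$

Maximality now forces $h=i$, and (7) holds again.

Integrating (7) over $s$ and using (5), we obtain

$$\Phi_k(S_i)\le\Phi_k(S_{i-1}+G_iG_i^\top)+Ce_i^2\le\Phi_k(S_{i-1})+C'e_i^2.$$

Summation gives $\Phi_k(S_i)\lesssim2^{-|i|}+\varepsilon^2$.

Finally, let $i\le-\Delta$. If $\varepsilon$ is small in terms of $\Delta$, then $|S_i^{1/2}|_j\le|X_i|_j\le2$ for $|j-i|\le\Delta$. Applying (2) to $t\mapsto(\rho^it)^{-k}P(\rho^itS_i^{1/2})$ yields

$$\rho^{-ki}P(\rho^iS_i^{1/2})\le\Phi_k(S_i)+C4^{-\Delta}\lesssim2^{-\Delta}+\varepsilon^2.$$

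Since $|X_i|_i\le\sqrt2\,|S_i^{1/2}|_i$, the conclusion follows from (4). □

**Proposition 2.1 (Quadratic forms valid at all scales)** *There are positive definite matrices $Q_k$, $k\in\mathcal K$, such that $Q_k[x]^{k/2}\le p(x)$ for all $x$, and such that $B_\delta:=\sum_k\delta^{-2/k}Q_k$ satisfies*

$$\|B_\delta^{-1/2}\|_\delta\lesssim\sqrt n\qquad\forall\delta>0.\tag{9}$$

*Proof* For $x\ne0$, call $x/p(x)^{1/k}$ an *atom* of order $k$ and level $p(x)$. Consider the $n\times n$ matrices

$$[\sqrt{c_1}a_1,\dots,\sqrt{c_s}a_s]\,C,\qquad c_i\ge0,\quad\sum_ic_i\le1,$$

where $C$ is a contraction and the $a_i$ are atoms of order $k$. Let $\mathcal L_k$ consist of those with all levels at most $1$, and $\mathcal R_k$ of those with all levels at least $1$. Directly from the definition,

$$\mathcal L_{k+2}\subset\mathcal L_k,\quad\mathcal R_k\subset\mathcal R_{k+2},\quad\mathcal L_k-\mathcal L_k\subset2\mathcal L_k,\quad\mathcal R_k-\mathcal R_k\subset2\mathcal R_k.$$

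We claim that $\|U\|_1\lesssim1$ on $\mathcal R_2$, on $\mathcal L_d$, and on $\mathcal L_k\cap\mathcal R_{k+2}$ for $k<d$. In the first two cases, (3) shows that each atom has $p(a)\lesssim1$, and (6) applies.

In the third case, put $\delta_i:=2^{ki}$ for $i\le0$ and $\delta_i:=2^{(k+2)i}$ for $i\ge0$. Write $|V|_i:=\|2^iV\|_{\delta_i}$. Group the atoms of the two representations according to their levels in $(\delta_{j-1},\delta_j]$ and $[\delta_j,\delta_{j+1})$, respectively. By (6),

$$U=\sum_{j\le0}G_jC_j=\sum_{j\ge0}G'_jC'_j,\qquad\sum_{j\le0}|G_j|_j^2+\sum_{j\ge0}|G'_j|_j^2\lesssim1.$$

Put $X_i:=\sum_{j\le i}G_jC_j$ for $i\le0$ and $X_i:=\sum_{j\ge i}G'_jC'_j$ for $i\ge0$. It suffices to bound $M:=\max_i|X_i|_i$.

Suppose that $M$ is large, and divide all $G_j,G'_j$ by $M$. Lemma 2.1 applies on both sides with $\varepsilon\lesssim1/M$; on the right we use order $k+2$, $\rho=1/2$ and index $-i$. Given a small $\eta$, we obtain $\Delta$ such that, for large $M$,

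$$|X_i|_i\le\eta\quad(|i|\ge\Delta),\qquad|X_i-X_0|_i\le\eta\quad(|i|\le\Delta).$$

In particular, $|X_0|_{\pm\Delta}\le2\eta$. No even integer lies strictly between $k$ and $k+2$, so each sequence $2^{li}|P_l(X_0)|/\delta_i$ is monotone in $i$. By (3) and (4), it is $O(\eta^2)$ at $i=\pm\Delta$, and hence in between. For small $\eta$, this gives $|X_i|_i<1$ for every $i$, a contradiction. The claim follows.

The atoms of order $k$ form a bounded spanning set. Let $T_k$ maximize the determinant on the closure of $\operatorname{conv}\{aa^\top\}$, where $a$ ranges over these atoms. First-order optimality gives $T_k^{-1}[a]\le n$. Thus $Q_k:=T_k^{-1}/n$ satisfies $Q_k[x]^{k/2}\le p(x)$.

Replacing $p$ by $p/\delta$ replaces $Q_k$ by $\delta^{-2/k}Q_k$, so we need only prove (9) for $\delta=1$. Let $U:=(2nB_1)^{-1/2}$. Then $UU^\top\preceq T_k/2$, and $T_k/2$ is dominated by an element of $\operatorname{conv}\{aa^\top\}$. Consequently, $U=U_k+U'_k$ with $U_k\in\mathcal L_k$ and $U'_k\in\mathcal R_k$, for every $k$. Now

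$$U=U'_2+\sum_{k<d}(U_k-U_{k+2})+U_d,$$

and $U_k-U_{k+2}=U'_{k+2}-U'_k\in2(\mathcal L_k\cap\mathcal R_{k+2})$. The claim gives $\|U\|_1\lesssim1$. □

**Certificates for weighted forms.** Fix positive integer weights $w_1,\dots,w_s$, an integer $D$ divisible by every $2w_i$, and $\kappa\ge1$. A *weighted form* is a polynomial whose monomials all have the same weighted degree. In the next two lemmas, constants depend only on these data.

**Lemma 2.2** *Let $\omega(r):=\sum_ir_i^{D/w_i}$ on $\mathbb R^s$. There are an odd $m$ and $\eta>0$ with the following property. If $\Psi$ and $H$ are weighted forms of degrees $D$ and $mD$ with $\omega/\kappa\le\Psi\le\kappa\omega$ and $|H-\Psi^m|\le\eta\omega^m$, then $H\in\Sigma^2$.*

*Proof* Let $\ell:=\operatorname{lcm}(w_i)$. Replacing $\Psi$ by $\Psi^{2s+1}$, we may assume $D/2\ge s\ell$. Splitting off factors $r_i^{\ell/w_i}$ then shows that every monomial of degree $jD/2$ is a product of $j$ monomials of degree $D/2$.

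Let $u$ be a positive multiple of the sum of the squares of all monomials of degree $D/2$. Then $u^j$ is an interior point of $\Sigma^2$ in the space of weighted forms of degree $jD$. We take the multiple so large that $u\pm\Psi\in\Sigma^2$ for all admissible $\Psi$.

We first show that every positive definite weighted form $G$ of degree $D$ has a power of $u$ as a denominator. Let $A$ be the algebra of fractions $h/u^j$, with $h$ a weighted form of degree $jD$. The fractions with $h\in\Sigma^2$ form a preordering $T$, which is archimedean because each $u^j$ is interior.

The ring $\mathbb R[r]/(u-1)$ is integral over $A$. Hence any homomorphism $\varphi:A\to\mathbb R$ is evaluation at some $\zeta\in\mathbb C^s$ with $u(\zeta)=1$. If $\varphi(T)\subset\mathbb R_+$, then $\zeta^{2\alpha}\ge0$ whenever $D$ divides $2w^\top\alpha$. On the support of $\zeta$, the character $\alpha\mapsto\prod_i(\zeta_i/|\zeta_i|)^{2\alpha_i}$ therefore factors through $2w^\top\alpha\bmod D$. It thus equals $\lambda^{2w^\top\alpha}$ for some $\lambda$ with $\lambda^D=1$. The point $(\lambda^{-w_i}\zeta_i)_i$ is real and also induces $\varphi$. So $\varphi(G/u)>0$, and (B) gives the assertion.

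Choose $\varepsilon\in(0,1)$ with $\Psi\ge2\varepsilon u$ for all admissible $\Psi$. The compact family of forms $\Psi-\varepsilon u$ lies in the convex hull of finitely many positive definite ones. Hence a single $M\ge1$ gives $u^{2M}(\Psi-\varepsilon u)\in\Sigma^2$.

For a large odd $N$, put $m:=2MN+1$ and

$$\sigma(t):=t^{2MN}-(t^{2M}-\varepsilon^{2M})^N.$$

This polynomial is positive and has degree $m-1-2M$. Moreover, $t^m>\sigma(t)(t-\varepsilon)$ on $[-1,1]$. This is clear on $[0,\varepsilon)$, and it follows from $\sigma\le t^{m-1}$ on $[\varepsilon,1]$. On $[-1,0)$ it follows, for large $N$, from

$$\sigma(t)\ge\big(1-(1-\varepsilon^{2M})^N\big)t^{m-1},\qquad\varepsilon-t\ge(1+\varepsilon)|t|.$$

By (C), there is $c>0$ with

$$t^m-c=\sigma(t)(t-\varepsilon)+(1+t)\sigma_+(t)+(1-t)\sigma_-(t).$$

Substituting $t=\Psi/u$ and multiplying by $u^m$ gives $\Psi^m-cu^m\in\Sigma^2$. Since $u^m$ is interior, the lemma follows. □

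**Lemma 2.3** *Let $z=(z_1,\dots,z_s)$ consist of blocks of arbitrary dimensions, with block $i$ of weight $w_i$. Let $\|\cdot\|\ge|\cdot|$ be a norm with $\mathbb E\|\gamma\|\le\kappa\sqrt n$. Put $\omega(z):=\sum_w\|z^{(w)}\|^{D/w}$, where $z^{(w)}$ retains the blocks of weight $w$. There are an odd $m$ and a constant $C$ such that*

$$\Psi^m\prod_i|z_i|^{2\beta}\in\Sigma^2$$

*for all integers $\beta\ge Cn$ and all weighted forms $\Psi$ of degree $D$ with $\omega/\kappa\le\Psi\le\kappa\omega$.*

*Proof* We may replace $\|z\|$ by $\sum_w\|z^{(w)}\|$, enlarging $\kappa$. For nonzero $\gamma_i$, consider the $s$-dimensional subspace $\{(r_i\gamma_i)_i\mid r\in\mathbb R^s\}$. By John's theorem, a weight-preserving linear change of $r$ makes $\omega$ uniformly comparable with $\sum_ir_i^{D/w_i}$ on it. Lemma 2.2 thus provides $m$ and $\eta$ such that every weighted form $H$ of degree $mD$ with $|H-\Psi^m|\le\eta\omega^m$ is a sum of squares on each such subspace.

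Put $b:=2\beta+1$ and $y_i:=(z_i^\top\gamma_i)\gamma_i/b$. When all $z_i\ne0$, define

$$Th(z):=\frac{\mathbb E\big[h(y)\prod_i(z_i^\top\gamma_i)^{2\beta}\big]}{\mathbb E\prod_i(z_i^\top\gamma_i)^{2\beta}}.$$

Under the reweighted probability law in this formula,

$$y_i=\frac{\chi_i^2}{b}z_i+\frac{\chi_i}{b}|z_i|\gamma_i^\perp.$$

Here $\chi_i^2$ is chi-squared with $b$ degrees of freedom, and $\gamma_i^\perp$ is an independent standard Gaussian vector orthogonal to $z_i$. Given $\chi_i$, the vector $y_i$ is Gaussian. Its mean is linear in $z_i$, and its covariance is a multiple of $|z_i|^2I-z_iz_i^\top$. Hence $T$ maps the space of weighted forms of degree $mD$ to itself.

Jensen's inequality and (E) give $\|z_i\|\lesssim\sqrt n\,|z_i|$ and $\mathbb E\|\gamma_i^\perp\|^j\lesssim n^{j/2}$ for $j\le mD$. The corresponding absolute moments of $\chi_i^2/b-1$ and $\chi_i/b$ are $O(\beta^{-j/2})$. For $\omega(z)=1$, we therefore have, under the reweighted law,

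$$\mathbb E\|y-z\|^j\lesssim(n/\beta)^{j/2}.$$

Let $\|h\|_*:=\max_{\omega=1}|h|$. Interpolation along lines gives

$$|h(y)-h(z)|\lesssim\|h\|_*\sum_{j=1}^{mD}\|y-z\|^j\qquad(\omega(z)=1).$$

Thus $\|Th-h\|_*\lesssim\sqrt{n/\beta}\,\|h\|_*$ for $\beta\ge n$. For $\beta\ge Cn$, the operator $T$ is invertible, and $H:=T^{-1}\Psi^m$ satisfies $\|H-\Psi^m\|_*\le\eta$.

For almost every $\gamma$, the polynomial $z\mapsto H(y)$ is then a sum of squares. The identity $TH=\Psi^m$ expresses a positive multiple of $\Psi^m\prod_i|z_i|^{2\beta}$ as an average of sums of squares of a fixed degree. □

**Excluding intervals of values.** With $Q_k$ from Proposition 2.1, put

$$N(x):=\sum_kQ_k[x]^{k/2},\qquad W:=N^2+\sum_lp_l^2,\qquad\Omega(x):=\prod_kQ_k[x]^\beta,$$

where $\beta$ is a sufficiently large constant multiple of $n$. Then $N\le dp/2$ and $W\approx p^2$. Let

$$\mathcal M:=\{\sigma-\sigma'p\mid\sigma,\sigma'\in\Sigma^2_{2Cn}\}$$

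for a sufficiently large integer $C=C(d)$. The point of the next lemma is that the same $\Omega$ serves at every scale.

**Lemma 2.4** *Suppose that $-\Omega\notin\mathcal M$. Every compact interval in $(0,\infty)$ can be covered by $O_d(n\log n)$ intervals $[a,b]$, each admitting a nonzero polynomial $\tau$ of bounded degree with*

$$\Omega\tau^2(W-a)(W-b)\in\mathcal M.\tag{10}$$

*Proof* **A sufficient condition.** Consider polynomials $g_1,\dots,g_s,\widehat W$ in auxiliary variables, where $s$, the degrees and the number of variables are bounded. Suppose that a substitution of polynomials in $x$ of bounded degree gives

$$g_1=-p,\qquad\Omega g_2\in\Sigma^2,\qquad g_3,\dots,g_s\in\Sigma^2,\qquad\widehat W=W.$$

Suppose also that, in the auxiliary variables, the inequalities $g_i\ge0$ imply $\widehat W\notin[a,b]$. By (A),

$$\tau(\widehat W-a)(\widehat W-b)=1+\tau',$$

where $\tau,\tau'$ have representations of bounded degree in the preordering generated by the $g_i$. After substitution, $\Omega\tau'$ and $\Omega\tau(1+\tau')$ belong to $\mathcal M$. This gives (10). Moreover, $\tau(x)\not\equiv0$, since otherwise $-\Omega=\Omega\tau'\in\mathcal M$.

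We construct two systems of this kind. For $z=(z_k)_{k\in\mathcal K}$ with $z_k\in\mathbb R^n$, define

$$Yz:=\sum_kB_1^{-1}Q_k^{1/2}z_k,\qquad\iota x:=(Q_k^{1/2}x)_k,\qquad\|z\|:=\|Yz\|_1+|z|.$$

Then $Y\iota x=x$ and $YY^\top=B_1^{-1}$. By (9), $\mathbb E\,p(Y\gamma/\sqrt n)\lesssim1$. Since $\|y\|_1\lesssim1+p(y)$, we get $\mathbb E\|\gamma\|\lesssim\sqrt n$. The constructions also apply after replacing $p,Q_k,W$ by $p/\delta,\ \delta^{-2/k}Q_k,\ W/\delta^2$.

**Short intervals.** We show that every interval $[2\delta^2,6\delta^2]$ satisfies (10). Rescale so that $\delta=1$. Since $W\approx p^2$, a small constant $c>0$ satisfies $p+c((W-4)^2-5)\ge c$ everywhere. With $y=Yz$ and a small constant $\varepsilon>0$, put

$$\Psi(z):=p(y)+c\big((W(y)-4)^2-5\big)+\varepsilon\Big(\sum_{l=2}^dp_l(y)^{L/l}+|z|^L\Big).$$

By (3), (4) and homogeneity, $\sum_lp_l(y)^{L/l}\approx\|y\|_1^L$. As $L>4d$, it follows that $\Psi\approx(1+\|z\|)^L$.

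Homogenize $\Psi$ with a new one-dimensional block $z_0$. Apply Lemma 2.3 with all weights $1$ and the norm $|z_0|+\|z\|$. Setting $z_0=1$ and $z=\iota x$ gives $\Omega\,\Psi(\iota x)^m\in\Sigma^2$ for a bounded odd $m$.

Use auxiliary variables $u_l$ for $p_l(x)$ and $s_k$ for $Q_k[x]$. Both $W$ and $\Psi(\iota x)$ are polynomials in these. Impose

$$-\sum_lu_l\ge0,\qquad\Psi^m\ge0,\qquad s_k\ge0.$$

If $\widehat W\in[2,6]$, then all the variables are $O(1)$. Hence $\Psi\le-c+O(\varepsilon)<0$, a contradiction.

**Long intervals.** Put $C_0:=\sum_{j\in\mathbb Z}e^{-|j|/L}$ and $\theta:=n^K$, with $K=K(d)$ large. Suppose that $\Lambda\ge\theta^2$ and that, for some real $a$,

$$\det B_\delta\le C_0\delta^{-a}\det B_1\qquad(\Lambda^{-1}\le\delta\le\Lambda).\tag{11}$$

We show that $[\theta^4/\Lambda^2,\Lambda^2/\theta^2]$ satisfies (10).

The matrix $\begin{pmatrix}B_\delta&B_1\\B_1&B_{1/\delta}\end{pmatrix}$ is positive semidefinite, so $B_{1/\delta}\succeq B_1B_\delta^{-1}B_1$. By (11), the ratio of the determinants of the two sides is at most $C_0^2$. Therefore $B_{1/\delta}\preceq C_0^2B_1B_\delta^{-1}B_1$. Writing $D_\delta z:=(\delta^{1/k}z_k)_k$, we obtain

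$$(YD_\delta)(YD_\delta)^\top=B_1^{-1}B_{1/\delta}B_1^{-1}\preceq C_0^2B_\delta^{-1}.$$

By (9) and (4), $p(YD_\delta z)\lesssim n^{d/2}\delta$ for $|z|\le1$ and $\Lambda^{-1}\le\delta\le\Lambda$. The same bound holds for $N$.

Let $u_\alpha$ and $v_\alpha$ be the components of $p(Yz)$ and $N(Yz)$ that have degree $\alpha_k$ in each block $z_k$. Put $\langle\alpha\rangle:=\sum_k\alpha_k/k\in L^{-1}\mathbb Z$. Interpolation, with $\delta=\Lambda^{\pm1}$, bounds these components by $Cn^{d/2}\Lambda^{-|\langle\alpha\rangle-1|}$ on $|z|\le1$. By polarization, the at most $n^d$ entries of each coefficient tensor obey a bound of the same form. Lagrange's identity now gives

$$C'n^{2d}\Lambda^{-2|\langle\alpha\rangle-1|}\prod_k|z_k|^{2\alpha_k}-h^2\in\Sigma^2\qquad(h=u_\alpha,v_\alpha).\tag{12}$$

In particular, with $\nu:=\sum_k|z_k|^k$,

$$|u_\alpha|,\ |v_\alpha|\lesssim n^d\Lambda^{-|\langle\alpha\rangle-1|}\nu^{\langle\alpha\rangle}.\tag{13}$$

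Define

$$G:=p(Yz)-\frac{N(Yz)}d+\frac{\nu}{2d},\qquad\Psi:=\sum_{\langle\alpha\rangle=1}\Big(u_\alpha-\frac{v_\alpha}d\Big)+\frac{\nu}{2d}.$$

Then $G\ge p(Yz)/2+\nu/(2d)$ and $\Psi(D_\delta z)=\delta\Psi(z)$. By (13), $|G-\Psi|\lesssim n^d\Lambda^{-1/L}$ when $\nu\lesssim1$. For large $K$, this gives $\Psi\ge\nu/(4d)$ on $\{\nu=1\}$, and hence everywhere.

It follows that $\|z\|\lesssim1$ implies $\Psi(z)\lesssim1$. Conversely, $\Psi(z)\lesssim1$ implies $\nu\lesssim1$, then $p(Yz)\lesssim1$, and so $\|z\|\lesssim1$. Thus the operators $D_\delta$, $1\le\delta\le2$, have norm $O(1)$. So do the block projections, which are fixed linear combinations of them. By homogeneity, $\Psi\approx\sum_k\|z_k\|^k$. Lemma 2.3, with weights $L/k$ and $D=L$, gives $\Omega\,\Psi(\iota x)^m\in\Sigma^2$ for a bounded odd $m$.

Now treat $u_\alpha$, $v_\alpha$ and $s_k=|z_k|^2$ as auxiliary variables, to be evaluated at $z=\iota x$. In these variables,

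$$\nu=\sum_ks_k^{k/2},\qquad\widehat W=\nu^2+\sum_l\Big(\sum_{|\alpha|=l}u_\alpha\Big)^2.$$

Impose nonnegativity of the polynomials in (12), together with

$$-\sum_\alpha u_\alpha\ge0,\qquad\Psi^m\ge0,\qquad s_k\ge0,\qquad\pm\Big(\sum_\alpha v_\alpha-\nu\Big)\ge0.$$

These constraints imply (13). Suppose that $\theta^2/\Lambda\le\widehat W^{1/2}\le\Lambda/\theta$. If $\nu\le\theta/\Lambda$, then (13) gives $\widehat W^{1/2}\lesssim n^d\theta/\Lambda$, which is impossible for large $K$. So $\theta/\Lambda\le\nu\le\Lambda/\theta$. All components with $\langle\alpha\rangle\ne1$ are then $O(n^d\theta^{-1/L}\nu)$, and

$$\Psi\le\sum_\alpha u_\alpha-\frac{\nu}{2d}+O(n^d\theta^{-1/L}\nu)<0.$$

This is the required contradiction.

**The covering.** By the Cauchy–Binet formula, $\det B_\delta=\sum_ac_a\delta^{-a}$, where $c_a\ge0$ and $a\in L^{-1}\mathbb Z\cap[0,n]$. Any compact range of $\log\delta$ therefore splits into at most $Ln+1$ intervals, on each of which one term $c_a\delta^{-a}$ is largest.

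At distance at least $1$ from the ends of such an interval,

$$c_{a'}\delta^{-a'}\le e^{-|a-a'|}c_a\delta^{-a},\qquad\text{so}\qquad\det B_\delta\le C_0c_a\delta^{-a}.$$

After rescaling the midpoint to $\delta=1$, this gives (11). Identify a value of $W$ with $\delta=\sqrt W$. Either the interval has length $O(\log n)$, or one long interval covers all but $O(\log n)$ of its length. In both cases $O(\log n)$ short intervals cover what remains. □

**Theorem 2.1 (Denominators of nearly linear degree)** *There is a constant $c_d$ such that every nonnegative convex polynomial on $\mathbb R^n$ of degree at most $d$ has a denominator in $\Sigma^2_{2r}$, for every integer $r\ge c_dn\log n$.*

*Proof* First let $p$ be normalized, and suppose that it has no such denominator. The compact convex set $\{\sigma p\mid\sigma\in\Sigma^2_{2r},\ \mathbb E\,\sigma(\gamma)=1\}$ is disjoint from $\Sigma^2_{2r+d}$. Separate them strictly and add a small multiple of Gaussian integration. This gives a functional $\pi$ with

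$$\pi(\sigma)>0\quad(0\ne\sigma\in\Sigma^2_{2r+d}),\qquad\pi(\sigma p)\le0\quad(\sigma\in\Sigma^2_{2r}).$$

In particular, $-\Omega\notin\mathcal M$. By compactness, there is $\rho>1$ with

$$\rho^{-1}\pi(\sigma)\le\pi(\sigma W)\le\rho\,\pi(\sigma)\qquad(\sigma\in\Sigma^2_{2r-2d}).\tag{14}$$

Apply Lemma 2.4 to $[\rho^{-1},2\rho]$. We obtain intervals $[a_j,b_j]$ and polynomials $\tau_j$ for $j\le J\lesssim n\log n$. The half-open intervals $[a_j,b_j)$ cover $[\rho^{-1},\rho]$.

For univariate $h$, put

$$\lambda(h):=\pi\Big(\Omega\,h(W)\prod_j\tau_j^2\Big).$$

All degrees needed below are $O_d(n\log n)$, so they are admissible when $c_d$ is large. By (D), $\lambda$ has a quadrature formula with $J+1$ nodes. Applying (14) with the squares of the Lagrange interpolation polynomials shows that the nodes lie in $[\rho^{-1},\rho]$.

Two nodes must lie in the same $[a_j,b_j)$. Let $h$ be the monic polynomial whose roots are the other $J-1$ nodes. The quadrature formula gives

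$$\lambda\big(h(t)^2(t-a_j)(t-b_j)\big)<0.$$

But (10), multiplied by $h(W)^2\prod_{i\ne j}\tau_i^2$, shows that this number is nonnegative. This contradiction settles the normalized case.

For general $p$ and $\varepsilon>0$, the polynomial $p+\varepsilon(|x|^2+|x|^d)$ is a translate of a normalized polynomial plus a nonnegative constant. It therefore has a denominator $\sigma_\varepsilon\in\Sigma^2_{2r}$, which we scale so that $\mathbb E\,\sigma_\varepsilon(\gamma)=1$. Any limit point as $\varepsilon\to0$ is a denominator of $p$. □

## 3 Stable Exact Relaxations for Parametric Robust Convex Polynomial Programs

In this section, all $g_j^i$ have degree at most $d$, and $g_j(\cdot,v)$ is convex for every $v\in\mathcal V_j$.

**Convex compact uncertainty sets.** Let $\mathcal S_r$ be the set of polynomials that have a denominator in $\Sigma^2_{2r}$.

**Theorem 3.1 (Characterization of stable exact sum-of-squares relaxations)** *Let the $\mathcal V_j$ be nonempty, convex and compact, let $F\ne\emptyset$, and let $r\ge c_dn\log n$. The following are equivalent:*

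(i) *The cone $\widetilde C$ is closed.*

(ii) *Every convex polynomial $f$ of degree at most $d$ that is bounded below on $F$ satisfies*

$$\inf_Ff=\max\Big\{t\ \Big|\ f+\sum_{j,i}w_j^ig_j^i-t\in\mathcal S_r,\ \ w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)\Big\}.$$

*Proof* Each admissible $w_j$ equals $\lambda_j(1,v_j)$ with $\lambda_j\ge0$ and $v_j\in\mathcal V_j$. So $f+\sum w_j^ig_j^i-t$ is convex. By Theorem 2.1, it lies in $\mathcal S_r$ if and only if it lies in $\mathcal P$. The problem in (ii) thus has the same feasible set as the problem in (1), and the result of [6] quoted in Section 1 applies. □

**Spectrahedral uncertainty sets.** The certificate in Theorem 3.1 is bilinear in the denominator and the multipliers. We now give a relaxation that is linear for fixed $t$ and needs no constraint qualification. Let

$$\mathcal V_j=\Big\{v\ \Big|\ A_j(v):=A_j^0+\sum_iv^iA_j^i\succeq0\Big\}\ne\emptyset,$$

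with symmetric matrices of order $n_j$.

We take these descriptions to be strictly feasible, which loses no generality. Indeed, we may parametrize the affine hull of $\mathcal V_j$ and compress $A_j$ to its range at a relative interior point. If this range is zero, we use the constant matrix $1$. These changes do not affect $F$.

For a linear functional $\pi$ on polynomials of degree at most $2r+2d$, write $M_s(g):=(\pi(gx^{\alpha+\alpha'}))_{|\alpha|,|\alpha'|\le s}$. Let $\mathrm{SDP}_r(t)$ be the following system in $\pi$ and block matrices $Z_j=(Z_j^{ab})_{a,b\le n_j}$:

$$\begin{aligned}&\pi(1)=1,\qquad M_{r+d}(1)\succeq0,\qquad M_r(t-f)\succeq0,\\&Z_j\succeq0,\qquad M_r(g_j^0)+\sum_{a,b}(A_j^0)_{ab}Z_j^{ab}\preceq0,\\&M_r(g_j^i)+\sum_{a,b}(A_j^i)_{ab}Z_j^{ab}=0\qquad(i=1,\dots,q_j,\ j=1,\dots,m).\end{aligned}$$

**Lemma 3.1** *Let $\pi(1)=1$ and $M_{r+d}(1)\succeq0$, and let $\deg q\le d$.*

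(a) *There is $\rho>0$ with $\pm M_r(q)\preceq\rho M_r(1)$.*

(b) *If $M_r(q)\preceq0$, then $q-\eta\notin\mathcal S_r$ for every $\eta>0$.*

*Proof* Let $\deg h,\deg h'\le r$. If $\pi(h^2)=0$, then $\pi(hh'q)=0$ by the Cauchy–Schwarz inequality. Thus $\ker M_r(1)\subset\ker M_r(q)$, which proves (a).

Suppose that $\sigma\in\Sigma^2_{2r}$ is a denominator of $q-\eta$, and put $\sigma_u:=\sigma(\cdot+u)$. Applying (a) to the monomials of $q(\cdot+u)-q$, we get, as $u\to0$,

$$0\le\pi\big(\sigma_u\,(q(\cdot+u)-\eta)\big)\le(O(|u|)-\eta)\,\pi(\sigma_u).$$

Hence $\pi(\sigma_u)=0$ for all small $u$. But $u\mapsto\pi(\sigma_u)$ is a polynomial with the same leading form as $\sigma\ne0$. This contradiction proves (b). □

**Theorem 3.2 (Exact semidefinite relaxations without a constraint qualification)** *Let the $\mathcal V_j$ be spectrahedra as above, and let $r\ge c_dn\log n$. For every convex polynomial $f$ of degree at most $d$ and every $t\in\mathbb R$,*

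$$\mathrm{SDP}_r(t)\text{ is feasible}\iff f(x)\le t\text{ for some }x\in F.$$

*In particular, $\inf_Ff=\inf\{t\mid\mathrm{SDP}_r(t)\text{ is feasible}\}$, and one infimum is attained if and only if the other is.*

*Proof* [⟸] Let $x\in F$ with $f(x)\le t$. Semidefinite duality for $\sup_{v\in\mathcal V_j}g_j(x,v)\le0$ gives $\Gamma_j\succeq0$ with

$$g_j^0(x)+\langle A_j^0,\Gamma_j\rangle\le0,\qquad g_j^i(x)+\langle A_j^i,\Gamma_j\rangle=0\quad(i\ge1).$$

Take $\pi$ to be evaluation at $x$, and put $Z_j:=\Gamma_j\otimes M_r(1)$.

[⟹] Let $(\pi,Z_j)$ be feasible. For $v\in\mathcal V_j$,

$$M_r(g_j(\cdot,v))\preceq-\sum_{a,b}A_j(v)_{ab}Z_j^{ab}\preceq0.$$

By Lemma 3.1(a), $M_r(|x|^2-\rho)\preceq0$ for some $\rho>0$.

Suppose that no $x\in F$ has $f(x)\le t$. Then the convex polynomials $f-t$, $|x|^2-\rho$ and $g_j(\cdot,v)$ are nowhere simultaneously nonpositive. By compactness of the ball, the same holds for a finite subfamily containing $|x|^2-\rho$. The maximum of this subfamily is coercive and positive, so it is at least some $\eta>0$.

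By the convex theorem of the alternative [20, Theorem 21.1], a convex combination $q$ of the subfamily satisfies $q\ge\eta$ on $\mathbb R^n$. Now $M_r(q)\preceq0$, whereas $q-\eta\in\mathcal S_r$ by Theorem 2.1. This contradicts Lemma 3.1(b). □

*Remark 3.1* The order $r$ does not depend on the coefficients, the number of constraints or the uncertainty sets. For $r=\lceil c_dn\log n\rceil$, the matrices have order at most $2^{O_d(n\log\log n)}\max_jn_j$. Since $t$ multiplies $M_r(1)$, minimizing over $t$ is a generalized eigenvalue problem rather than a single linear semidefinite program.

*Example 3.1* Let $\mathcal V_1$ be the unit disc, $g_1(x,v):=(v^1-1)x_1+v^2x_2$ and $f(x):=x_2$. Then $F=\mathbb R_+\times\{0\}$ and $\inf_Ff=0$. Feasibility in (1) would require $\lambda(v^1-1)=0$ and $\lambda v^2=-1$ for some $v\in\mathcal V_1$, which is impossible. Thus (1) has an infinite gap, while Theorem 3.2 gives the exact value.

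**A linear lower bound.** We use the theorem of Grigoriev and Schoenebeck [10, 23]; see also [13, Theorem 1.2]. Fix an integer $\Delta\ge4$. Choose $\Delta n$ triples $C\subset\{1,\dots,n\}$ and signs $b_C$ independently and uniformly, and write $x^C:=\prod_{i\in C}x_i$. There is $c>0$ such that, with probability tending to one, some functional $\pi$ on polynomials of degree at most $2cn$ has the following properties: $\pi(1)=1$, it is nonnegative on squares, and it vanishes on all multiples of $x_i^2-1$ and $b_Cx^C-1$ within its domain.

**Theorem 3.3 (Linear order is necessary)** *There is $c>0$ such that, for all large $n$, some convex quartic $f$ on $\mathbb R^n$ with minimum $0$ has the following properties whenever $r+d\le cn$:*

(i) *For the trivial constraint $-1\le0$, the system $\mathrm{SDP}_r(-n)$ is feasible.*

(ii) *$f-t\notin\mathcal S_r$ for every $t>-n$.*

*Proof* Write $x_C$ for the restriction of $x$ to $C$. For a large constant $\Delta$, put

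$$f(x):=\sum_C\Big(\frac{|x_C|^2}{12}+\frac{|x_C|^4}{36}-b_Cx^C\Big)+\frac\Delta4|x|^2.$$

Modulo the relations above, $f$ equals $-\Delta n/4\le-n$. Hence $M_r(f+n)\preceq0$. This gives (i), and Lemma 3.1(b) gives (ii). Since $f(0)=0$ and $\nabla f(0)=0$, it remains to show that $f$ is convex with probability tending to one.

Put

$$T(x,h):=\sum_{C=\{i,j,k\}}b_C(x_ih_jh_k+x_jh_ih_k+x_kh_ih_j),$$

and set $R:=e^{324}$, $\zeta:=R^{-2}$ and $\delta:=\zeta^2/(162e^3)$. We first show that, with probability tending to one,

$$|T(x,a)|\le\zeta\Delta\,|\operatorname{supp}a|\qquad\forall x,a\in[-1,1]^n.\tag{15}$$

For a fixed set of size $u\le\delta n$, the number of triples meeting it at least twice is binomial with mean at most $3\Delta u^2/n$. It exceeds $\zeta\Delta u/3$ with probability at most $(9eu/(\zeta n))^{\zeta\Delta u/3}$. If $\zeta\Delta\ge6$, the union bound over all these sets is at most

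$$\sum_{1\le u\le\delta n}\Big(\frac{81e^3u}{\zeta^2n}\Big)^u=o(1).$$

Each such triple contributes at most $3$, so (15) holds for supports of size at most $\delta n$.

For larger supports, multilinearity reduces (15) to at most $6^n$ pairs $(x,a)$. By Hoeffding's inequality, each pair fails with probability at most $2\exp(-\zeta^2\delta^2\Delta n/18)$. This proves (15) for large $\Delta$.

We pass to arbitrary $h$ by a level-set decomposition in the spirit of [2]. Let $h^t$ retain the entries of $h$ with $t/R\le|h_j|\le t$. For nonzero $h_j,h_k$,

$$\int_0^\infty h_j^th_k^t\,\frac{dt}t=h_jh_k\Big(\log R-\big|\log|h_j/h_k|\big|\Big)_+.$$

This differs from $h_jh_k\log R$ by at most $\max(h_j^2,h_k^2)$. Also, $\int_0^\infty t\,|\operatorname{supp}h^t|\,dt\le R^2|h|^2/2$. Applying (15) to $h^t/t$, we get, for $x\in[-1,1]^n$,

$$|T(x,h)|\le\frac1{\log R}\Big(3\sum_C|h_C|^2+\frac{\zeta\Delta R^2}2|h|^2\Big)\le\frac1{108}\sum_C|h_C|^2+\frac\Delta{36}|h|^2.\tag{16}$$

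Now split any $x$ as $x'+x''$, where $x''$ retains the entries of modulus greater than $9$. Then $|x_i''|\le x_i^2/9$. Using (16) for $x'/9$, we obtain

$$2|T(x,h)|\le\sum_C\Big(\frac16+\frac{|x_C|^2}9\Big)|h_C|^2+\frac\Delta2|h|^2.$$

The Hessian form of the even part of $f$ is at least the right-hand side, and that of the cubic part is $-2T(x,h)$. Hence $f$ is convex. □

## 4 Conclusions

For data of fixed degree, convexity alone gives sum-of-squares certificates of degree $O_d(n\log n)$. Closedness of the characteristic cone characterizes the stable exactness of these certificates with scalar multipliers. For spectrahedral uncertainty sets, a semidefinite system of the same order decides every level without a constraint qualification. Linear order is necessary for both relaxations.

We have not determined whether the logarithm can be removed. It enters only through the short intervals in Lemma 2.4. The constant $c_d$ comes partly from a compactness argument, and its growth with $d$ also remains to be studied.
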